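# Federated Optimization with Inexact Local Solvers: The Exponent of Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Devices in a federated network hold dissimilar data and solve their local problems only approximately. The convergence theorem for FedProx measures these effects by a dissimilarity $B$ and an inexactness $\gamma$. At best it certifies $\|\nabla f\|^2\le\epsilon$ after order $LB^2\Delta/\epsilon$ rounds, where $L$ is the smoothness constant and $\Delta$ the initial gap, and it needs more than $2B^2$ devices per round. We show that the dependence on $L$ can be reduced to an arbitrarily small power without changing what the devices do. Let $\ell$ be the weak convexity constant and $\kappa=L/\ell$. If $\gamma\lesssim B^{-2}\log^{-4}(2\kappa)$, a recursive server strategy, NestProx, uses
$$\mathrm{poly}(B,\log\tfrac1\gamma)\,\kappa^{\theta}\,(1+\ell\Delta/\epsilon)\ \text{ rounds},\qquad \theta=\frac{2\log B+O(\log\log(1/\gamma))}{\log(1/\gamma)},$$
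for any number of devices per round. We also prove that no randomized server improves this exponent by more than a constant factor when $B\ge20$ and $\kappa\ge\gamma^{-6}$.

## 1 Introduction

A federated server faces two kinds of heterogeneity. Local objectives differ, and devices differ in how much work they can finish. FedProx (Li et al., 2020) addresses both through a simple interface. The server broadcasts a model and a proximal weight, and each sampled device returns any point that shrinks the gradient of its proximal subproblem by a factor $\gamma$.

The analysis of Li et al. (Theorems 4 and 6) gives no reward for solving these subproblems well. Their bound is $O(\Delta/(\rho\epsilon))$ rounds, where their coefficient satisfies $\rho\le1/(2LB^2)$ even for $\gamma=0$. It is positive only if $\gamma B<1$ and $K>2B^2$ devices are sampled. As they point out, this does not improve on distributed SGD.

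We ask what the same interface can deliver under the best server strategy. The difficulty is that a device's permitted error is proportional to its gradient at the broadcast point. A large gradient in directions of high curvature therefore lets a device ignore all directions of low curvature. Our server removes the high-curvature part of the gradient, recursively, before each proximal query. One level of recursion covers a factor $1/\gamma$ of curvature and multiplies the cost by roughly $B^2$. The resulting exponent of $L$ can be far below the value $1/2$ achieved by accelerated methods with exact gradients. Our lower bound shows that a cost of this multiplicative form is unavoidable.

Section 2 reviews earlier work, and Section 3 describes the protocol and the method. Section 4 states the convergence guarantee and Section 5 the lower bound. All proofs are in Appendix A.

## 2 Background and Related Work

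Later analyses of local methods relaxed several conditions of Li et al. Karimireddy et al. (2020) treat FedAvg under gradient dissimilarity for any $K$, with a bound linear in $L$. Yuan and Li (2022) analyze FedProx for Lipschitz losses. Their smooth result uses a proximal weight of order at least $L$. Their nonsmooth result is free of $L$, but it assumes exact solves and controls the gradient of a Moreau envelope.

The closest work on inexact solves is by Li and Richtárik (2024), who study FedProx with extrapolation for strongly convex problems under interpolation. Their admissible relative error shrinks polynomially with the condition number. Dai, Pan and Yan (2026) allow a constant relative error, in a different criterion, and need no dissimilarity bound. Their devices store correction vectors, and their nonconvex theorem takes a proximal weight of at least $8L$. Jiang, Rodomanov and Stich (2024) avoid $L$ with inexact solves by using second-order similarity and gradient corrections.

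With exact gradients of $f$, acceleration gives $\tilde O(\sqrt{\ell L}\,\Delta/\epsilon)$ iterations (Carmon et al., 2018). Kornilov et al. (2023) and Vasin and Gasnikov (2026) study how much relative gradient error such square-root rates tolerate. Our question is how far *below* the square root an inexact proximal interface can go. We know of no earlier upper or lower bound on that exponent. Appendix B credits the techniques we borrow.

## 3 Federated Optimization: Protocol and Method

The objective is $f(w)=\sum_{k=1}^Np_kF_k(w)=\mathbb E_k[F_k(w)]$ on $\mathbb R^d$, with $f(w^0)-\inf f\le\Delta$. Each $F_k$ has an $L$-Lipschitz gradient, and $F_k+\frac\ell2\|\cdot\|^2$ is convex, where $0<\ell\le L$. Li et al. write $L_-$ for $\ell$. We set
$$\kappa=L/\ell,\qquad H=\log_2(2\kappa).$$
The letters $c$ and $C$ denote positive universal constants.

**Definition 1 ($\gamma$-inexact round).** Fix $\gamma\in(0,1)$. The server chooses a message $(w,\mu)$ with $\mu>\ell$. Then $K$ devices are drawn independently from $(p_k)$, and each returns a point $x_k$ with
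$$\|\nabla F_k(x_k)+\mu(x_k-w)\|\le\gamma\|\nabla F_k(w)\|.\tag{1}$$
Subject to (1), replies may depend arbitrarily on the instance and on everything that has happened so far.

Condition (1) is the criterion of Li et al. It covers accuracies $\gamma_k^t\le\gamma$ that vary across devices and rounds.

### 3.1 FedProx

FedProx sends $(w^t,\mu)$ with a fixed $\mu$ and takes $w^{t+1}$ to be the average reply.

### 3.2 Proposed Method: NestProx

NestProx uses three server routines. Grad estimates a gradient of $f$. Prox approximates a proximal point of $f$ in distance. Refine approximates it in both distance and gradient. Below, $c_1$ is a small universal constant, $\eta=1/6600$ and $\nu=1/300$.

> **Algorithm 1 (NestProx).** For $t=0,\dots,M-1$, where $M=\lceil80\ell\Delta/\epsilon\rceil$, set $w^{t+1}=\mathrm{Refine}(w^t,8\ell)$.
>
> **Grad$(x,s)$.** Run $\lceil s/K\rceil$ rounds with message $(x,\mu_\infty)$, where $\mu_\infty=\ell+2L/\gamma$. Return the average of $\mu_\infty(x-x_k)$ over all replies.
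>
> **Refine$(z,\Lambda)$.** Let $\Lambda_i=2^i\Lambda$, and let $I\ge0$ be the first index with $\Lambda_I\ge2L$. Put $z_0=z$ and $\alpha_i=10^{-3}\max\{(i+1)^{-2},1/H\}$. For $i=0,\dots,I$, set
> $$x_i=\mathrm{Prox}(z_i,\Lambda_i,\alpha_i),\qquad z_{i+1}=(z_i+x_i)/2.$$
> Return $x_I$.
>
> **Prox$(y,\lambda,\alpha)$.** Start from $z=y$ and return the final $z$.
>
> If $\lambda\ge2L$, repeat $z\leftarrow y-\mathrm{Grad}(z,256B^2/\alpha^2)/\lambda$ for $\lceil4\log(2/\alpha)\rceil$ steps.
>
> If $\lambda<2L$, put $\omega=c_1\alpha^2/B^2$, $\mu=\lambda/\omega$ and $\Lambda=\lambda/\gamma$. Repeat $\lceil4\log(2/\alpha^2)/(\eta\omega)\rceil$ times:
> 1. Set $x=\mathrm{Refine}(z,\Lambda)$.
> 2. Run one round with message $(x,\mu)$, and let $v$ be the average of $\mu(x-x_k)$.
> 3. Set $a=\mathrm{Grad}(x,B^2)$.
> 4. Update $z\leftarrow z-\frac\eta\mu\big(v+\lambda(z-y)\big)-\frac\nu\Lambda a$.

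Step 2 is a FedProx round with weight of order $B^2\lambda/\alpha^2$, which does not involve $L$. Step 1 moves this query to a point where the permitted error is small. The move introduces an error of its own, and the term in $a$ compensates for it. The recursion is finite because each nested call multiplies the proximal parameter by at least $1/\gamma$.

## 4 NestProx: Convergence Analysis

### 4.1 Dissimilarity

Write $g(w)=\max\{\|\nabla f(w)\|,\sqrt\epsilon\}$.

**Assumption 1 (Bounded dissimilarity).** For some $B\ge1$ and all $w$, $\ \mathbb E_k\|\nabla F_k(w)\|^2\le B^2g(w)^2$.

Where $\|\nabla f\|^2>\epsilon$, this is Assumption 1 of Li et al. Elsewhere we add the cap $B^2\epsilon$, whereas their Theorem 6 requires the relative bound at every iterate. Our assumption follows from global $B$-dissimilarity. It also follows from a gradient variance bound $\sigma^2$, with $B^2=1+\sigma^2/\epsilon$.

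### 4.2 Convergence rate

We first record a baseline for FedProx, which follows from the usual argument for biased SGD.

**Proposition 2 (Baseline).** Let Assumption 1 hold, with $\gamma B\le1/2$ and $K\ge1$. FedProx with $\mu=128LB^2$ satisfies $\frac1T\sum_{t<T}\mathbb E\|\nabla f(w^t)\|^2\le\epsilon$ whenever $T\ge5\mu\Delta/\epsilon$.

Our main result replaces this linear dependence on $L$.

**Theorem 3 (Non-convex NestProx convergence).** There are universal constants $c_0,c_1,C_0,C$ with the following property. Let Assumption 1 hold, let $K\ge1$, and suppose that
$$\gamma B^2\le c_0/H^4.\tag{2}$$
Define
$$R=C_0B^2\log^6(1/\gamma),\qquad\theta=\frac{\log R}{\log(1/\gamma)}.$$
Then NestProx satisfies $\frac1M\sum_{t=1}^M\mathbb E\|\nabla f(w^t)\|^2\le\epsilon$, and its total number of rounds is at most
$$C\Big(1+\frac{B^2}K\Big)R\,\kappa^\theta\Big(1+\frac{\ell\Delta}\epsilon\Big).$$

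The proof is in Appendix A.3. Its key step shows that Prox can reach accuracy $\alpha$ from calls to Refine that have only constant relative accuracy. Errors therefore do not compound through the recursion.

**Remark 4 (Comparison with FedProx and gradient methods).** Fix $\theta_0\in(0,1]$ and let $\gamma=c(\theta_0)B^{-3/\theta_0}H^{-4}$, with $c(\theta_0)$ small. Then (2) holds and $\theta\le\theta_0$. For $K\ge B^2$ and $\epsilon\le\ell\Delta$, the bound becomes
$$\tilde O\big(B^2L^{\theta_0}\ell^{1-\theta_0}\Delta/\epsilon\big),$$
in place of $O(B^2L\Delta/\epsilon)$. The required local accuracy depends on $L$ only logarithmically. For $\theta_0<1/2$ and large $\kappa$, the bound is also smaller than the accelerated rate $\sqrt{\ell L}\,\Delta/\epsilon$ for exact full gradients. These comparisons count rounds, not local computation.

## 5 Lower Bound

A *server* is any randomized rule that chooses messages and an output $\hat w$ from the problem parameters, past replies and past device identities. It need not average the replies or stay in their span.

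**Theorem 5 (Lower bound for all servers).** Let $B\ge20$, $b=B/5$, $\gamma\in(0,1)$, $K\ge1$ and $\ell\Delta/\epsilon\ge C$. Let $n,J\ge1$ be integers with
$$10m^J\le\kappa,\qquad\text{where}\quad m=32\sqrt{nb}\,e^{2n/b}/\gamma.$$
For every server using at most $c\,n^J\ell\Delta/\epsilon$ rounds, there are an instance satisfying the conditions of Section 3 and Assumption 1, and $\gamma$-inexact solvers, for which $\mathbb E\|\nabla f(\hat w)\|^2>\epsilon$.

The instance has large dimension and many devices. It is built from trees with $J$ levels of curvature. An unfinished subtree of high curvature creates enough gradient for devices to withhold everything that comes after it.

Let $T^*$ be the least number of rounds in which some server guarantees $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon$ for all such instances and solvers.

**Corollary 6 (Optimal exponent).** Suppose that $B\ge20$, $\gamma B\le1/2$, $\kappa^{-1/6}\le\gamma\le H^{-8}$ and $\ell\Delta/\epsilon\ge C$. Then for every $K\ge1$,
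$$c\,\kappa^{\vartheta/24}\,\frac{\ell\Delta}\epsilon\le T^*\le C\,\kappa^{C\vartheta}\,\frac{\ell\Delta}\epsilon,\qquad\vartheta=\frac{\log\big(B\log(1/\gamma)\big)}{\log(1/\gamma)}.$$

**Remark 7 (The leading constant).** Taking $n=\lceil b\rceil$ in Theorem 5 gives $m=O(B/\gamma)$. Suppose that $\log\log\kappa\ll\log B\ll\log(1/\gamma)\ll\log\kappa$. Theorems 3 and 5 then place the optimal exponent of $\kappa$ between $1-o(1)$ and $2+o(1)$ times $\log B/\log(1/\gamma)$.

## 6 Conclusion

The FedProx interface supports a much weaker dependence on smoothness than its original analysis shows. In the range of Corollary 6, we have determined the optimal exponent up to a constant factor, for every participation level. Two questions remain open: the exact constant in Remark 7, and whether (2) can be replaced by a condition independent of $\kappa$.

## Appendix A: Complete Proofs

### A.1 Preliminaries

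We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Guarantees for a routine are conditional on the history at the time it is called.

The map $x\mapsto\nabla F_k(x)+\mu(x-w)$ is $(\mu-\ell)$-strongly monotone. If $\hat x_k$ is its zero, (1) gives
$$\|x_k-\hat x_k\|\le\frac{\gamma\|\nabla F_k(w)\|}{\mu-\ell},\qquad\|x_k-w\|\le\frac{2\|\nabla F_k(w)\|}{\mu-\ell}.\tag{3}$$
By (1), (3) and smoothness,
$$\|\mu(w-x_k)-\nabla F_k(w)\|\le\Big(\gamma+\frac{2L}{\mu-\ell}\Big)\|\nabla F_k(w)\|.\tag{4}$$
For $\mu=\mu_\infty$ the factor in (4) is $2\gamma$. Since devices are sampled independently, $a=\mathrm{Grad}(x,s)$ satisfies
$$\|\mathbb Ea-\nabla f(x)\|\le2\gamma Bg(x),\qquad\|a-\nabla f(x)\|_{L^2}\le(2\gamma B+B/\sqrt s)\,g(x).\tag{5}$$

For $\lambda\ge8\ell$, let $P_\lambda(y)$ minimize $f+\frac\lambda2\|\cdot-y\|^2$, and let $f_\lambda(y)$ be the minimum value. Put
$$q_\lambda(y)=\lambda(y-P_\lambda(y))=\nabla f(P_\lambda(y)),\qquad g_\lambda(y)=\max\{\|q_\lambda(y)\|,\sqrt\epsilon\}.$$
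The map $q_\lambda$ is $\lambda$-Lipschitz. Indeed, differences satisfy $\lambda\,\delta y=\lambda\,\delta P+\delta q$ and $\langle\delta P,\delta q\rangle\ge-\ell\|\delta P\|^2$. Hence $\lambda^2\|\delta y\|^2\ge\lambda(\lambda-2\ell)\|\delta P\|^2+\|\delta q\|^2$.

### A.2 Proof of Proposition 2

Let $s=\|\nabla f(w^t)\|^2$ and $g=g(w^t)$, so that $g\sqrt s\le s+\epsilon/4$ and $g^2\le s+\epsilon$. Conditionally on the past, smoothness, (3) and (4) give
$$\mu\big(f(w^t)-\mathbb Ef(w^{t+1})\big)\ge s-\Big(\gamma B+\frac{4LB}\mu\Big)g\sqrt s-\frac{8LB^2}\mu g^2\ge\frac{13}{32}s-\frac{25}{128}\epsilon.$$
Summing over $t$ proves the claim. ∎

### A.3 Proof of Theorem 3

In Refine we have $I+1\le H$. Therefore $\sum_i\alpha_i\le0.003$, and every call to Prox has $10^{-3}/H\le\alpha\le10^{-3}$. We take $c_1\le1/32$ and $c_0\le10^{-12}c_1^2$. Then (2) implies, for all such $\alpha$,
$$\gamma\le c_1^2\alpha^4/B^2.\tag{6}$$

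**Lemma 8.** Let $\lambda,\Lambda\ge8\ell$, and let $\alpha$ lie in the above range.

(a) $\|\mathrm{Prox}(y,\lambda,\alpha)-P_\lambda(y)\|_{L^2}\le\alpha g_\lambda(y)/\lambda$.

(b) For $x=\mathrm{Refine}(z,\Lambda)$, both $\|\Lambda(z-x)-q_\Lambda(z)\|_{L^2}$ and $\|\nabla f(x)-q_\Lambda(z)\|_{L^2}$ are at most $g_\Lambda(z)/200$.

*Proof.* We use induction on the depth of the recursion. In proving (a), write
$$x^*=P_\lambda(y),\qquad q=\nabla f(x^*),\qquad g=g_\lambda(y),\qquad\varrho=g/\lambda.$$
The initial distance $\|y-x^*\|$ is at most $\varrho$.

**Part (a) for $\lambda\ge2L$.** By (5) and (6), each gradient estimate has conditional error at most $\frac\alpha8g(z)\le\frac\alpha8(g+L\|z-x^*\|)$ in $L^2$. The successive $L^2$ distances $e_j$ to $x^*$ thus satisfy
$$e_{j+1}\le\frac{Le_j+\frac\alpha8(g+Le_j)}\lambda\le\frac34e_j+\frac{\alpha\varrho}8.$$
After $\lceil4\log(2/\alpha)\rceil$ steps, $e_j\le\alpha\varrho$.

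**Part (b), given (a) for the calls it makes.** Put
$$p_i=P_{\Lambda_i}(z_i),\quad q_i=q_{\Lambda_i}(z_i),\quad\hat q_i=\Lambda_i(z_i-x_i),\quad e_i=\|\hat q_i-q_i\|=\Lambda_i\|x_i-p_i\|.$$
The point $z'=(z_i+p_i)/2$ equals $p_i+\nabla f(p_i)/\Lambda_{i+1}$, so $q_{\Lambda_{i+1}}(z')=q_i$. The Lipschitz property gives $\|q_{i+1}-q_i\|\le\Lambda_{i+1}\|z_{i+1}-z'\|=e_i$. By (a),
$$\|e_i\|_{L^2}\le\alpha_i\Big(g_\Lambda(z)+\sum_{j<i}\|e_j\|_{L^2}\Big).$$
Consequently $\sum_i\|e_i\|_{L^2}\le\big(\prod_i(1+\alpha_i)-1\big)g_\Lambda(z)\le g_\Lambda(z)/200$.

Every $\hat q_i$ lies within $\sum_je_j$ of $q_0$. So does the convex combination
$$\Lambda(z-x_I)=\sum_{i<I}2^{-i-1}\hat q_i+2^{-I}\hat q_I.$$
So does $\nabla f(x_I)$, because $\|\nabla f(x_I)-q_I\|\le L\|x_I-p_I\|\le e_I$. This proves (b).

**Part (a) for $\lambda<2L$, given (b) at $\Lambda=\lambda/\gamma$.** By (6),
$$\gamma\le B^2\omega^2\le c_1\omega,\qquad B^2\omega\le1/32,\qquad\gamma B^2\le1/32.$$
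Condition on the start of one iteration, and set
$$r=z-x^*,\qquad u=z-x,\qquad D=\|u\|_{L^2},\qquad G=\Lambda D+g.$$
Part (b) gives $g_\Lambda(z)\le G+g_\Lambda(z)/200$, and hence
$$\|\nabla f(x)-\Lambda u\|_{L^2}\le G/50,\qquad\|g(x)\|_{L^2}\le2G.\tag{7}$$

*The gradient term.* Decompose $r=u+(x-x^*)$. By (7),
$$\mathbb E\langle\nabla f(x),u\rangle\ge\Lambda D^2-GD/50.$$
Weak convexity gives $\langle\nabla f(x)-q,x-x^*\rangle\ge-\ell\|x-x^*\|^2$, so
$$\mathbb E\langle\nabla f(x),x-x^*\rangle\ge-g(\|r\|+D)-2\ell(\|r\|^2+D^2).$$
By (5) and (7), replacing $\nabla f(x)$ by $a$ changes the expected inner product with $r$ by at most $4\gamma BG\|r\|$. Also $\|a\|_{L^2}\le6G$.

Divide by $\Lambda$ and use $g/\Lambda=\gamma\varrho$, $\ell/\Lambda\le\gamma/8$ and $4\gamma BD\|r\|\le D^2/8+\gamma\|r\|^2$. We obtain
$$\mathbb E\langle a/\Lambda,r\rangle\ge\tfrac12D^2-C\gamma(\|r\|^2+\varrho^2),\qquad\|a/\Lambda\|_{L^2}^2\le72D^2+72\gamma^2\varrho^2.\tag{8}$$

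*The FedProx term.* Let $\hat x_k$ be the exact reply to $(x,\mu)$, and define
$$\delta_k=\frac{\nabla F_k(\hat x_k)-\nabla F_k(x^*)}\mu,\qquad s_k=u+\frac{\nabla F_k(x^*)}\mu,\qquad V=\|\delta_k\|_{L^2}.$$
Then $\hat x_k-x^*=r-s_k-\delta_k$. Weak convexity of $F_k$ and $3\ell/\mu\le\omega/2\le1/4$ give
$$\begin{aligned}\langle\delta_k,r\rangle&\ge\|\delta_k\|^2+\langle\delta_k,s_k\rangle-\frac{3\ell}\mu\big(\|r\|^2+\|s_k\|^2+\|\delta_k\|^2\big)\\&\ge\tfrac12\|\delta_k\|^2-2\|s_k\|^2-\tfrac\omega2\|r\|^2.\end{aligned}$$
Assumption 1 at $x^*$ gives $\mathbb E\|s_k\|^2\le2D^2+2B^2\omega^2\varrho^2$.

Let $\beta=(v+\lambda(z-y))/\mu$. Since $\lambda(z-y)=\lambda r-q$,
$$\beta=\operatorname{avg}_k\delta_k+\operatorname{avg}_k\frac{\nabla F_k(x^*)-q}\mu+\omega r+e,\qquad e=\operatorname{avg}_k(\hat x_k-x_k).$$
The second average has mean zero and $L^2$ norm at most $B\omega\varrho$. By (3) and (7),
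$$\|e\|_{L^2}\le4\gamma BG/\mu=4B\omega(D+\gamma\varrho).$$
Young's inequality then yields
$$\|e\|_{L^2}\|r\|\le\tfrac\omega4\|r\|^2+32B^2\omega(D^2+\gamma^2\varrho^2)\le\tfrac\omega4\|r\|^2+D^2+B^2\omega^2\varrho^2.$$
Therefore
$$\begin{aligned}\mathbb E\langle\beta,r\rangle&\ge\tfrac12V^2+\tfrac\omega4\|r\|^2-5D^2-5B^2\omega^2\varrho^2,\\\|\beta\|_{L^2}^2&\le4\big(V^2+D^2+\omega^2\|r\|^2+4B^2\omega^2\varrho^2\big).\end{aligned}\tag{9}$$

*Combining the terms.* The new error is $r^+=r-\eta\beta-\nu a/\Lambda$. Thus
$$\mathbb E\|r^+\|^2\le\|r\|^2-2\eta\,\mathbb E\langle\beta,r\rangle-2\nu\,\mathbb E\langle a/\Lambda,r\rangle+2\eta^2\|\beta\|_{L^2}^2+2\nu^2\|a/\Lambda\|_{L^2}^2.$$
Insert (8) and (9). The coefficient of $V^2$ is $-\eta+8\eta^2<0$. The coefficient of $D^2$ is $10\eta+8\eta^2-\nu+144\nu^2<0$. Using $\gamma\le B^2\omega^2\le c_1\omega$, we get, for small enough $c_1$,
$$\mathbb E\|r^+\|^2\le(1-\eta\omega/4)\|r\|^2+CB^2\omega^2\varrho^2,$$
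with $C$ independent of $c_1$. After the prescribed number of iterations, the mean squared error is at most $(\frac12+4Cc_1/\eta)\alpha^2\varrho^2$. Choosing $c_1\le\eta/(8C)$ proves (a). ∎

**Stationarity.** Let $\lambda=8\ell$ and $q^t=q_\lambda(w^t)$. Using $P_\lambda(w^t)$ as a candidate in the definition of $f_\lambda(w^{t+1})$ gives
$$f_\lambda(w^{t+1})\le f_\lambda(w^t)-\frac{\|q^t\|^2}{2\lambda}+\frac{\|\lambda(w^t-w^{t+1})-q^t\|^2}{2\lambda}.$$
Apply Lemma 8(b) and sum, using $\inf f\le f_\lambda\le f$. The average $S=\frac1M\sum_{t<M}\mathbb E\|q^t\|^2$ satisfies $S\le\epsilon/5+(S+\epsilon)/200^2$, so $S\le\epsilon/4$. The gradient bound in Lemma 8(b) now gives
$$\frac1M\sum_{t=1}^M\mathbb E\|\nabla f(w^t)\|^2\le2S+\frac{2(S+\epsilon)}{200^2}\le\epsilon.$$

**Number of rounds.** Let $Q=1+B^2/K$, and let $\mathcal N(\Lambda)$ be the number of rounds used by $\mathrm{Refine}(\cdot,\Lambda)$. We choose $C_0$ large and then $c_0$ small, so that $1/\log(1/\gamma)\le\theta\le2$. Note that $R\gamma^\theta=1$. We claim that, for a universal $A\ge1$,
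$$\mathcal N(\Lambda)+2Q\le AQR\,(2L/\Lambda)^\theta\qquad\text{for }8\ell\le\Lambda<2L/\gamma.\tag{10}$$

If $\Lambda\ge2L$, the left side is at most $CQ$, while $R(2L/\Lambda)^\theta\ge1$. This fixes $A$.

If $\Lambda<2L$, each call with $i<I$ makes at most $CB^2(i+1)^5$ iterations. By induction, one iteration costs at most
$$\mathcal N(\Lambda_i/\gamma)+2Q\le AQ(2L/\Lambda)^\theta2^{-\theta i}.$$
The last call, together with the extra $2Q$, costs at most $CQ(I+1)^5$. Since $\Lambda_I<4L$, we have $(2L/\Lambda)^\theta2^{-\theta I}\ge1/4$. Hence
$$\mathcal N(\Lambda)+2Q\le CB^2AQ(2L/\Lambda)^\theta\sum_{i\ge0}(i+1)^52^{-\theta i}.$$
The series is at most $C\theta^{-6}\le C\log^6(1/\gamma)$. This proves (10) for large $C_0$. The total cost is $M\mathcal N(8\ell)$, which gives the theorem. ∎

### A.4 Proof of Theorem 5

Auxiliary notation in this subsection is local. We take $w^0=0$.

**A known chain.** Carmon et al. (2020) define, on $\mathbb R^M$,
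$$h(y)=-\Psi(1)\Phi(y_1)+\sum_{i=2}^M\big[\Psi(-y_{i-1})\Phi(-y_i)-\Psi(y_{i-1})\Phi(y_i)\big].$$
Here $\Phi(s)=\sqrt e\int_{-\infty}^se^{-t^2/2}dt$, while $\Psi(s)=\exp(1-(2s-1)^{-2})$ for $s>1/2$ and $\Psi(s)=0$ otherwise. We use these properties (Arjevani et al., 2023, Lemma 2):

- $h(0)-\inf h\le12M$, the gradient is $152$-Lipschitz, and $\|\nabla h\|_\infty\le23$.
- If $|y_j|\le1/2$ for all $j\ge i$, then $\partial_jh(y)=0$ for all $j>i$.
- If $y_M=0$, then $\|\nabla h(y)\|>1$.

In addition, $\langle\nabla h(y),y\rangle$ is bounded, because $\Psi$, $\Phi$, $s\Psi'(s)$ and $s\Phi'(s)$ are bounded.

**The forest.** Take $M=\lfloor\ell\Delta/(120000\epsilon)\rfloor\ge2$ copies of the following tree. The root has level $0$. Each node of level $j<J$ has a *down child*, which starts a path of $n$ nodes of level $j+1$. Each later node on that path is the *side child* of its predecessor. A tree has at least $n^J$ non-root nodes.

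Order the nodes tree by tree. Within a tree use preorder, visiting down children first.

Set $c_u=b^{-1/2}$ if $u$ is a down child, and $c_u=(1-2/b)^{1/2}$ if it is a side child. Put $\Lambda_j=\ell m^j$, and write $\Lambda_u$ for the value at the level of $u$. Each node carries a block $x_u\in\mathbb R^{2D}$, with $D$ chosen later. For a non-root $u$ with parent $v$, define
$$(Ax)_u=c_ux_v,\qquad r_u(x)=x_u-c_ux_v,\qquad t_u(x)=\Lambda_ur_u(x).$$
These three quantities are zero at roots. Summing squared coefficients over children gives $\|A\|^2\le1-1/b$.

**The devices.** Devices are indexed uniformly by the $D\times D$ signed permutation matrices $O_k$. Let
$$S_k=\begin{pmatrix}0&O_k\\O_k^\top&0\end{pmatrix},\qquad\Pi_u=\frac{I+(-1)^{\operatorname{depth}(u)}S_k}2,$$
where depth is the graph distance to the root. Each $\Pi_u$ is an orthogonal projection with mean $I/2$. A parent and its child have complementary projections.

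Let $y_i(x)$ be the first coordinate of the $i$th root. Put $\ell'=\ell/152$ and $\sigma=8\sqrt\epsilon/\ell'$, and define
$$\Gamma(x)=\ell'\sigma^2h(y(x)/\sigma),\qquad G_k(x)=\Gamma(x)+\sum_u\Lambda_u\|\Pi_ur_u(x)\|^2,\qquad G=\mathbb E_kG_k.$$
Each $G_k$ is $\ell$-weakly convex and $9\ell m^J$-smooth. Also $\Gamma(0)-\inf\Gamma\le12M\ell'\sigma^2\le\Delta$. The gradients are
$$\nabla G_k=\nabla\Gamma+(I-A)^\top(2\Pi_ut_u)_u,\qquad\nabla G=\nabla\Gamma+(I-A)^\top t.$$
The non-root blocks show that $\|\nabla G\|\ge(1-\|A\|)\|t\|\ge\|t\|/(2b)$. Therefore
$$\|\nabla G_k-\nabla G\|\le2\|t\|\le4b\|\nabla G\|.\tag{11}$$

**Lemma 9 (Large gradients).** Fix $x$ whose last root block is zero. Then $\|\nabla G(x)\|\ge4\sqrt{2\epsilon}$. With probability at least $1-4/D$ over $k$, we also have $\|\nabla G_k(x)\|\ge\max\{\|t(x)\|,\sqrt\epsilon\}$.

*Proof.* We have $\|\nabla\Gamma(x)\|>8\sqrt\epsilon$. Let $\xi^i$ be supported on tree $i$, with root block equal to the first basis vector and $r(\xi^i)=0$. Then
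$$\|\xi^i\|^2\le1+b^{-1}\sum_{s\ge0}(1-1/b)^s=2,\qquad\langle\nabla G,\xi^i\rangle=\langle\nabla\Gamma,\xi^i\rangle.$$
The $\xi^i$ have disjoint supports, so $\|\nabla G\|\ge\|\nabla\Gamma\|/\sqrt2$.

At a non-root $u$, complementarity gives $\Pi_u(\nabla G_k)_u=2\Pi_ut_u$. Thus
$$\|\nabla G_k\|^2\ge2\|t\|^2+2Z,\qquad Z=\sum_u(-1)^{\operatorname{depth}(u)}\langle t_u,S_kt_u\rangle.$$
For fixed $p,p'\in\mathbb R^D$, we have $\mathbb E\langle p,O_kp'\rangle^2=\|p\|^2\|p'\|^2/D$. Hence $\|Z\|_{L^2}\le\|t\|^2/\sqrt D$. By Chebyshev's inequality, $\|\nabla G_k\|\ge\|t\|$ with probability at least $1-4/D$. On that event, $\|\nabla G_k\|\ge\|\nabla\Gamma\|-4\|t\|$ implies $\|\nabla G_k\|\ge\|\nabla\Gamma\|/5\ge\sqrt\epsilon$. ∎

**Lemma 10 (Truncated replies).** Let $z$ be a non-root node, let $w$ vanish at $z$ and at all later nodes, and let $\mu>\ell$. Let $x$ minimize $G_k+\frac\mu2\|\cdot-w\|^2$ among vectors that vanish after $z$. Then
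$$\|\nabla G_k(x)+\mu(x-w)\|\le\tfrac\gamma4\|t(w)\|.$$

*Proof.* Call a proper ancestor $v$ of $z$ *turning* if the path from $v$ to $z$ passes through its down child $v'$. There is at most one turning ancestor on each level.

Consider one on level $j$, with path $v=u_0,u_1,\dots,u_p=z$. Since $w_z=0$, back substitution gives
$$\max\{\|w_v\|,\|w_{v'}\|\}\le\sum_{i=1}^p\frac{\|r_{u_i}(w)\|}{c_{u_1}\cdots c_{u_i}}.$$
The path has at most $n$ nodes on level $j+s$. Since $b\ge4$, each has denominator at least $a^s$, where $a=b^{-1/2}e^{-2n/b}$. Let $\tau_j$ be the norm of the level-$j$ part of $t(w)$, with $\tau_j=0$ for $j>J$. Then
$$\Lambda_j\max\{\|w_v\|,\|w_{v'}\|\}\le W_j:=\sqrt n\sum_{s\ge1}(ma)^{-s}\tau_{j+s}.$$
Because $ma=32\sqrt n/\gamma$, the triangle inequality in $\ell_2$ gives
$$\Big(\sum_jW_j^2\Big)^{1/2}\le\frac{2\sqrt n}{ma}\|t(w)\|=\frac\gamma{16}\|t(w)\|.\tag{12}$$

The residual $\nabla G_k(x)+\mu(x-w)$ vanishes up to and including $z$. After $z$, it can be nonzero only at three kinds of node.

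*A child $u$ of $z$.* The component $\Pi_ux_z$ occurs only in squared norms centered at zero. So it vanishes, and so does the residual at $u$.

*The side child $u$ of a turning ancestor $v$ on level $j\ge1$.* The pair $(\Pi_ux_v,\Pi_ux_{v'})$ decouples from all other variables. It is the proximal point of a nonnegative quadratic form at $(\Pi_uw_v,\Pi_uw_{v'})$, so its norm is at most $2W_j/\Lambda_j$. The residual $-2\Lambda_jc_u\Pi_ux_v$ has norm at most $4W_j$.

*A later root.* Let $v$ be the root above $z$. By the chain property, only the next root can have a nonzero residual. That residual has norm at most $23\ell'\sigma$, and it vanishes unless $\|x_v\|>\sigma/2$.

Treat $\nabla\Gamma(x)$ as a fixed linear term in the optimality condition for $(x_v,\Pi_{v'}x_{v'})$. The argument of the previous case gives
$$\|x_v\|\le2W_0/\ell+23\ell'\sigma/\mu\le2W_0/\ell+23\sigma/152.$$
Thus $\|x_v\|>\sigma/2$ forces $W_0\ge23\ell'\sigma$, and the residual is at most $W_0$.

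Combining the three cases with (12) proves the lemma. ∎

**Hiding the coordinates.** Let $d_0$ be the total dimension of the blocks. Let $U\in\mathbb R^{d\times d_0}$ be uniformly random with orthonormal columns. For $\Theta\in\{G_k,G\}$, set
$$\Theta^U(w)=\Theta(U^\top w)+\tfrac\zeta2\|w\|^2.$$
The instance is $F_k=G_k^U$, so that $f=G^U$.

The quantity $\langle\nabla\Theta(x),x\rangle$ is bounded below uniformly in $x$ and $k$. We may therefore choose $\zeta\in(0,\ell]$, independently of $d$, so that
$$\|\nabla\Theta^U(w)\|^2\ge\|\nabla\Theta(U^\top w)\|^2+\zeta^2\|w\|^2-\epsilon/2.\tag{13}$$
Each $F_k$ is $\ell$-weakly convex and $L$-smooth, and $f(0)-\inf f\le\Delta$. By (11) and (13),
$$\mathbb E_k\|\nabla F_k\|^2\le\|\nabla f\|^2+16b^2(\|\nabla f\|^2+\epsilon/2)\le B^2g^2.$$
So Assumption 1 holds.

Put $\delta=\gamma\zeta/(10L)$. If $\|U^\top w-\bar w\|\le\delta\|w\|$ and $\|\nabla\Theta(\bar w)\|\ge\sqrt\epsilon$, then
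$$\|\nabla\Theta^U(w)\|\ge\tfrac14\big(\|\nabla\Theta(\bar w)\|+\zeta\|w\|\big).\tag{14}$$
To see this, apply (13) at $\tilde w=w-U(U^\top w-\bar w)$, whose norm is at least $\|w\|/2$. The gradient there has norm at least $(\|\nabla\Theta(\bar w)\|+\zeta\|w\|)/\sqrt8$. Moving back to $w$ changes it by at most $L\delta\|w\|\le\zeta\|w\|/10$.

**The solvers.** Let $T\le(M-1)n^J$. Let $z_t$ be the $t$th non-root node, and let $V_t$ consist of all nodes up to $z_t$, with $V_0=\emptyset$. Then $V_T$ excludes the last root.

First consider the following process, without enforcing (1). Given the message $(w,\mu)$ in round $t$, let $\bar w$ be $U^\top w$ with all blocks outside $V_{t-1}$ set to zero. Put $s=\mu/(\mu+\zeta)$. Device $k$ computes the point $x$ of Lemma 10 for $(z_t,s\bar w,\mu+\zeta)$, and replies
$$x_k=sw+U(x-s\bar w).$$
This reply depends on $U$ only through its columns in $V_t$.

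Condition on the server's randomness, the past device draws and the columns in $V_{t-1}$. The next message is then fixed. Each remaining column is uniform on the unit sphere of the orthogonal complement of the known columns. Markov's inequality gives
$$\Pr\big(\|U^\top w-\bar w\|>\delta\|w\|\big)\le\frac{d_0}{\delta^2(d-d_0)}.$$
The same bound applies to the output, viewed as message $T+1$.

Take $D=32KT$ and then $d$ large. With probability at least $3/4$, we have $\|U^\top w-\bar w\|\le\delta\|w\|$ for all $T+1$ messages, and the event of Lemma 9 holds at $\bar w$ for every sampled device. Work on this event.

The residual of a reply is
$$\nabla F_k(x_k)+\mu(x_k-w)=U\big[\nabla G_k\big(x+s(U^\top w-\bar w)\big)+(\mu+\zeta)(x-s\bar w)\big].$$
By Lemmas 10 and 9 and by (14), its norm is at most
$$\tfrac\gamma4\|t(\bar w)\|+L\delta\|w\|\le\tfrac\gamma4\big(\|\nabla G_k(\bar w)\|+\zeta\|w\|\big)\le\gamma\|\nabla F_k(w)\|.$$
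So every reply satisfies (1). For the output, Lemma 9 and (14) give $\|\nabla f(\hat w)\|^2\ge2\epsilon$.

The actual solvers return the above reply when it satisfies (1), and the exact proximal point otherwise. They are always admissible, and they agree with the process on our event. Hence $\mathbb E\|\nabla f(\hat w)\|^2\ge3\epsilon/2$, and some fixed $U$ attains at least this value. Finally, $M-1\ge c\ell\Delta/\epsilon$. ∎

### A.5 Proof of Corollary 6

*Lower bound.* Take $n=\lceil b\log(1/\gamma)\rceil$. Since $4\le b\le1/(10\gamma)$ and $\gamma\le1/40$,
$$m\le8\sqrt{\log(1/\gamma)}\,\gamma^{-4}\le\gamma^{-5}\le\kappa^{5/6}\le\kappa/10.$$
Thus $J=\lfloor\log(\kappa/10)/\log m\rfloor$ is at least $1$ and at least $\log\kappa/(12\log(1/\gamma))$. Also $n\ge(B\log(1/\gamma))^{1/2}$. Therefore $n^J\ge\kappa^{\vartheta/24}$, and Theorem 5 applies.

*Upper bound.* The server outputs a uniformly random iterate. Since $\kappa\ge\gamma^{-6}$, we have $\kappa^\vartheta\ge(B\log(1/\gamma))^6$.

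If (2) holds, use Theorem 3, noting that $\theta\le C\vartheta$ and $(1+B^2/K)R\le C\kappa^\vartheta$.

If (2) fails, then $H^4\le\gamma^{-1/2}$ gives $B^2>c_0\gamma^{-1/2}$, so $\vartheta\ge c$. Proposition 2 then gives $T^*\le CB^2\kappa\,\ell\Delta/\epsilon\le C\kappa^{C\vartheta}\ell\Delta/\epsilon$. ∎

## Appendix B: Connections to Earlier Techniques

**Upper bound.** The doubling in Refine is a form of recursive regularization (Allen-Zhu, 2018; Foster et al., 2019; Lan, Ouyang and Zhang, 2023). Updating a center with the gradient at an approximate proximal point is the hybrid extragradient idea of Solodov and Svaiter (1999), which Jiang, Rodomanov and Stich (2024) use in federated optimization. Analyses of stochastic proximal steps through the gradients at the solution, without smoothness, appear in Asi and Duchi (2019) and Khaled and Jin (2022). The Moreau envelope potential follows Davis and Drusvyatskiy (2019). Our contribution is the mutual recursion and the cancellation between (8) and (9).

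**Lower bound.** Splitting a chain into odd and even edges is due to Arjevani and Shamir (2015). The nonconvex chain is from Carmon et al. (2020). Hiding coordinates by a random rotation follows that paper and Woodworth and Srebro (2016). The forest of curvature levels and Lemma 10 are new, to our knowledge.
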